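\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{{\mathbb R}}
\newcommand{\integ}{{\mathbb Z}}
\newcommand{\posint}{{\mathbb Z}_+}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Identification of Stochastic Regulatory Networks from Time Snapshots of a Single Species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filters for stochastic reaction networks estimate hidden copy numbers from snapshots of a few species, and take the network as given. We ask whether the snapshots determine the network. We consider regulatory networks, in which molecules are produced and removed one at a time, at rates that may depend nonlinearly on other species and with arbitrary feedback. Among networks satisfying an explicit separation condition, we prove that the law of the snapshots of a single species determines everything upstream of it, up to relabeling: the number of hidden species, the wiring, every propensity function and the initial distribution. No parametric form is assumed. The snapshots may be arbitrarily far apart, provided their spacing can be varied slightly. The method also applies to some networks with binding reactions and to photon count observations.
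\end{abstract}

\section{Introduction}

Stochastic reaction networks are the standard description of gene expression and of other processes in a cell that involve small numbers of molecules. The vector $Z(t)$ of copy numbers is a continuous time Markov chain (CTMC) on an integer lattice. An experiment usually records one or two components $Y(t)$ of this vector, at times $t_1<t_2<\dots$. Rathinam and Yu \cite{RY} introduced a particle filter, the targeting method, for computing
\[
\pi(t,z)=P\{Z(t)=z \mid Y(t_l)=y_l,\ l=1,\dots,k\}
\]
from such exact snapshots. They also pointed out the importance of knowing beforehand how informative the observations are.

In this paper we study a strong form of that question. The filter $\pi$ is computed from a model of the hidden species, and the evidence for that model is often the same collection of snapshots. If two different networks generate the same law of snapshots, no amount of data can decide between their filters. We therefore ask how much of the hidden network is determined by this law.

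The classical results are discouraging. In the reaction rate equations, a hidden species can be rescaled without changing the output if the rate functions are unknown. A function of a finite Markov chain determines the generator in general only up to a family of similarity transformations \cite{FR,Kienker,IAK}; see \cite{Siekmann} for a recent account. An exception is the Markov modulated Poisson process with a different rate in every state \cite{Ryden}. In that model the output depends directly on the whole hidden state, and does not act back on it.

Positive results for stochastic reaction networks have been more restricted in scope. Enciso, Erban and Kim \cite{EEK} recover a mass action network from its transition rates, with all species observed. Munsky, Trinh and Khammash \cite{MTK} showed in specific gene models that fluctuations reveal parameters which mean values do not. Cinquemani \cite{Cinq} studies identifiability through moment equations. Browning et al.\ \cite{Browning} treat partially observed stochastic differential equations that are linear, or two dimensional and nearly linear, and \cite{CBB} considers related questions for models of particle motion. We know of no earlier theorem that recovers a nonlinear reaction network of unknown size and wiring from one species.

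We prove such a theorem for \emph{regulatory networks}, in which each reaction produces or removes one molecule. The class contains the usual models of transcription and translation, signaling cascades, the toggle switch and the repressilator. The main hypothesis, which we call \emph{separation}, says roughly that different small changes in the regulators of a species affect its kinetics differently. Theorem \ref{thm-main} states that two separated networks with the same law of snapshots coincide upstream of the observed species, up to relabeling. In particular the law of the observations determines the filter.

The proof uses \emph{returns}. If the observed count rises by one and falls back immediately, the whole network is back where it started. The rate of this event depends on the hidden state, so a return measures the hidden state without disturbing it, even in the presence of feedback. Repeated returns reveal the regulators of the observed species. Returns of those regulators reveal the next layer, and so on. A Girsanov weight like the one used in \cite{RY}, taken with complex intensities, shows that widely spaced snapshots already contain this short time information. Short time statistics have been used to probe hidden Markov networks in \cite{MES}, and layer by layer identification appears for spin networks in \cite{BM}. Our last step borrows the notions of view and graph covering from distributed computing \cite{Angluin,YK}.

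Section \ref{sec-problem} sets up the problem and states the main theorem. Section \ref{sec-method} explains the reconstruction, states a version for general stoichiometry and gives statistical consequences. Section \ref{sec-examples} contains examples and counterexamples, and Section \ref{sec-conclusion} concludes. The proofs are in Appendices A and B.

\section{Reaction Networks and The Identification Problem}\label{sec-problem}

A reaction network has $n$ species and $m$ reaction channels, with nonzero stoichiometric vectors $\nu_j\in\integ^n$ and propensity functions $a_j:S\to[0,\infty)$. Here $S\subset\posint^n$ is the state space, and $z+\nu_j\in S$ whenever $a_j(z)>0$. The transition rates and the total rate are
\[
q(z,z')=\sum_{j:\,z+\nu_j=z'}a_j(z),\qquad q(z)=\sum_j a_j(z).
\]
A \emph{transition} is a pair $z\to z'$ with $q(z,z')>0$. The initial state $Z_0$ has law $\mu$. The observation is $Y(t)=h(Z(t))$ for a function $h$ on $S$. We regard $\mu$ and $h$ as part of the network and write $|z|=\sum_i|z_i|$. The following is assumed throughout.

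\begin{assumption}\label{ass-basic}
The chain is irreducible on $S$, which has at least two elements, and $\E e^{\epsilon|Z_0|}<\infty$ for some $\epsilon>0$. Every propensity is at most $C(1+|z|)^2$. The propensity of a reaction that does not decrease the total number of molecules is at most $C(1+|z|)$.
\end{assumption}

Fix a nonempty bounded open interval $J\subset(0,\infty)$ of permitted gaps between snapshots. It may be very short and very far from zero. Objects belonging to a second network carry a hat. Two networks are \emph{snapshot equivalent} if $(Y(t_1),\dots,Y(t_k))$ and $(\hat Y(t_1),\dots,\hat Y(t_k))$ have the same law for every $k$ and all times $0=t_0<t_1<\dots<t_k$ with $t_l-t_{l-1}\in J$. The identification problem is to decide when this can happen.

Let $e_i$ be the $i$th unit vector. A \emph{regulatory network} has state space
\[
S=\{z\in\posint^n : z_i\le L_i \text{ for all } i\},\qquad L_i\in\{1,2,\dots,\infty\},
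\]
and all its stoichiometric vectors are of the form $\pm e_i$. A promoter, for instance, is a species with $L_i=1$. We denote the total propensities of the jumps $e_i$ and $-e_i$ by $b_i(z)$ and $d_i(z)$, and require
\begin{equation}\label{eq-growth}
b_i(z)+d_i(z)\le C(1+|z|),\qquad d_i(z)\ge\gamma z_i
\end{equation}
for some $C,\gamma>0$. A nonempty set $A_0$ of species is observed, and $h(z)$ is an injective function of $(z_i)_{i\in A_0}$. The case of main interest is $h(z)=z_n$.

We call $j\ne i$ a \emph{regulator} of $i$ if $b_i$ or $d_i$ depends on $z_j$. Let $A_{k+1}$ consist of $A_k$ and the regulators of its members. The species in $\bigcup_k A_k$ are called \emph{upstream}. They form a regulatory network by themselves, and deleting the other species does not change the law of $Y$. Hence only the upstream species can be identified, and \emph{we assume from now on that every species of a regulatory network is upstream}.

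Define
\[
\kappa_i^+(z)=b_i(z)\,d_i(z+e_i),\qquad \kappa_i^-(z)=d_i(z)\,b_i(z-e_i),
\]
with the value zero when $z\pm e_i\notin S$, and put $\kappa_i=(\kappa_i^+,\kappa_i^-)$. A \emph{corner} is a state with $z_i\in\{0,L_i\}$ for every $i$. Two states $z,z'$ are \emph{close} if $|z-z'|\le2$ or if both are corners.

\begin{assumption}[Separation]\label{ass-sep}
For every $i$, if $z$ and $z'$ are close, $z_i=z'_i$ and $\kappa_i(z)=\kappa_i(z')$, then $z_j=z'_j$ for every regulator $j$ of $i$.
\end{assumption}

A regulatory network satisfying Assumption \ref{ass-sep} is called \emph{separated}. A \emph{relabeling} is a permutation of the coordinates, combined with reflections $z_i\mapsto L_i-z_i$ of some coordinates with $L_i<\infty$. For a promoter, the reflection exchanges the names of its two states.

\begin{theorem}\label{thm-main}
Two separated regulatory networks are snapshot equivalent if and only if they have the same number of species and there is a relabeling $\phi$ of $S$ onto $\hat S$ such that, for all distinct $z,z'\in S$,
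\begin{equation}\label{eq-iso}
\hat q(\phi(z),\phi(z'))=q(z,z'),\qquad \hat\mu(\phi(z))=\mu(z),\qquad \hat h(\phi(z))=h(z).
\end{equation}
\end{theorem}

\begin{remark}
Separation excludes countably many equations. Suppose the wiring is fixed and the propensities depend analytically on a parameter in a connected open subset of $\real^d$. If one parameter value is separated, then almost every value is. For many standard models every value is separated (Section \ref{sec-examples}). The theorem does not require $\mu$ to be known or stationary, or the chain to be recurrent.
\end{remark}

\section{The Reconstruction Method}\label{sec-method}

Section \ref{sec-setup} introduces the language of the proof, and Section \ref{sec-naive} explains why the obvious approach stalls. Section \ref{sec-recon} describes the two steps of the reconstruction. Sections \ref{sec-param} and \ref{sec-photon} turn to parameter estimation and to photon counts. The stoichiometry is arbitrary unless stated otherwise.

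\subsection{Mathematical Setup}\label{sec-setup}

A \emph{label} is a function $g$ on $S$ with values in any set. Labels $g$ and $\hat g$ of two networks are \emph{matched} if the processes $g(Z(t))$ and $\hat g(\hat Z(t))$, $t\ge0$, have the same finite dimensional distributions. Appendix A shows that two networks are snapshot equivalent exactly when $h$ and $\hat h$ are matched. Our aim is to refine this pair of labels, keeping them matched, until both are injective.

We write $P_t$ for the transition semigroup, $Q$ for the generator, and $\Pi_\sigma$ for multiplication by the indicator of $\{g=\sigma\}$. Two states are \emph{adjacent} if there is a transition between them in at least one direction.

\subsection{The Naive Approach}\label{sec-naive}

Suppose $Y=Z_n$ in a regulatory network. One may try to read $b_n(Z(t))$ from the frequency of upward jumps of $Y$. This gives only its conditional mean given the observations. Two jumps in quick succession give the mean of $b_n(Z(t))\,b_n(Z(t)+e_n)$, which is in general not a second moment. Moreover, under feedback these jumps alter the later evolution of the hidden species, so they do not give correlations of $b_n(Z(t))$ at different times.

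Both difficulties disappear if each jump is undone at once. As $\delta\to0$,
\[
P\{Y(t)=y,\ Y(t+\delta)=y+1,\ Y(t+2\delta)=y\}
=\delta^2\,\E\big[1_{\{Y(t)=y\}}\,\kappa_n^+(Z(t))\big]+o(\delta^2).
\]
To leading order, the full state at time $t+2\delta$ is again $Z(t)$. Repeating the pattern $p$ times gives the $p$th power of $\kappa_n^+(Z(t))$, and doing so at several times gives all mixed moments.

\subsection{Returns and Views}\label{sec-recon}

\subsubsection{First step of the reconstruction}

Call a label $g$ \emph{unambiguous} if no state $z$ has two distinct adjacent states $u,v$ with $g(u)=g(v)\ne g(z)$. For values $\sigma\ne\tau$ define the \emph{return rate}
\[
r_{\sigma\tau}(z)=1_{\{g(z)=\sigma\}}\sum_{u:\,g(u)=\tau}q(z,u)\,q(u,z).
\]
If $g$ is unambiguous, this sum has at most one nonzero term. Also, two transitions along which $g$ reads $\sigma,\tau,\sigma$ must end at their starting state. Thus
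\begin{equation}\label{eq-return}
\Pi_\sigma Q\,\Pi_\tau Q\,\Pi_\sigma f=r_{\sigma\tau}f
\end{equation}
for every function $f$. We refine $g$ by attaching the return rates:
\begin{equation}\label{eq-refine}
g^+(z)=\Big(g(z),\ \big\{(\tau,r_{g(z)\tau}(z)) : \tau\ne g(z),\ r_{g(z)\tau}(z)>0\big\}\Big).
\end{equation}
Set $g_0=h$ and $g_{k+1}=g_k^+$. In a separated regulatory network, $g_k$ changes exactly when a species in $A_k$ changes. After finitely many refinements every reaction is visible.

\subsubsection{Second step of the reconstruction}

A label that shows every jump may still take the same value at distant states. To distinguish these, define the \emph{view} from $z$ under $g$ as the set of all sequences $(g(z_0),\dots,g(z_r))$, where $r\ge0$ and $z=z_0\to z_1\to\dots\to z_r$ are transitions. Views can be measured by long closed loops. We call a network \emph{transparent} if the following hold.

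\begin{enumerate}
\item[(T1)] Every $g_k$ is unambiguous. Each of its return rates is at most a constant times $(1+|z|)^2$, where the constant may depend on $k,\sigma,\tau$.
\item[(T2)] For some $K$, every transition changes $g_K$, the label $g_*(z)=(g_K(z),q(z))$ has finite level sets, and distinct states have distinct views under $g_*$.
\end{enumerate}

\begin{theorem}\label{thm-general}
If two transparent networks are snapshot equivalent, there is a bijection $\phi:S\to\hat S$ satisfying \eqref{eq-iso}.
\end{theorem}

To deduce Theorem \ref{thm-main}, we show in Appendix B.3 that separated regulatory networks are transparent and that $\phi$ must then be a relabeling.

\subsection{Parameter Estimation}\label{sec-param}

In a family with unknown rate constants, the competing network need not be assumed separated. Equally spaced snapshots also suffice locally.

\begin{corollary}\label{cor-rates}
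Consider regulatory networks with propensities $c_ja_j$, where $c\in(0,\infty)^m$ and $a_j,\nu_j,S,\mu,h$ are fixed. Suppose that different $c$ give different transition rates, and that for almost every $c$ the network is separated with all species upstream.
\begin{enumerate}
\item[(i)] For almost every $c$, every snapshot equivalent $c'\in(0,\infty)^m$ gives a relabeling of the same network.
\item[(ii)] For every $\Delta$ outside a discrete subset of $(0,\infty)$, there are $m$ snapshot probabilities, involving only times that are multiples of $\Delta$, whose Jacobian with respect to $c$ is nonsingular for almost every $c$.
\end{enumerate}
\end{corollary}

Bayesian inference learns the structure as well as the rates.

\begin{corollary}\label{cor-bayes}
Let a standard Borel space $\Theta$ index separated regulatory networks of any sizes, in each of which $Y$ is the copy number of one species. Suppose no two are relabelings of each other and the snapshot probabilities are measurable in $\theta\in\Theta$. Observe independent cells. For each cell, independently, draw the number of snapshots from a fixed law of full support on $\{1,2,\dots\}$, draw independent uniform gaps in $J$, and record the times and the values of $Y$. Then, for every prior and every bounded measurable $G$, the posterior mean of $G$ converges almost surely to $G(\theta)$ for prior almost every true value $\theta$.
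\end{corollary}

For example, $G$ may be the indicator of a given number of species or of a given wiring, or a value of the filter $\pi$.

\subsection{Photon Counts}\label{sec-photon}

Rathinam and Yu model a fluorescence measurement by an additional reaction in which a tagged molecule emits a photon \cite{RY}. Accordingly, let $0\le h(z)\le C(1+|z|)$, and let $M(t)$ count photons emitted at rate $h(Z(t))$, with $M(0)=0$. The photons do not affect $Z$. A tagged species of unknown brightness $c>0$ corresponds to $h(z)=cz_n$.

\begin{proposition}\label{prop-photon}
The labels $h$ and $\hat h$ are matched in each of the following cases.
\begin{enumerate}
\item[(i)] The snapshots of $M$ and $\hat M$ have the same law for all gaps in $J$.
\item[(ii)] $S$ and $\hat S$ are finite, and $(M(l\Delta))_{l\ge1}$ and $(\hat M(l\Delta))_{l\ge1}$ have the same law for one $\Delta>0$.
\end{enumerate}
\end{proposition}

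Theorems \ref{thm-main} and \ref{thm-general} therefore apply to photon counts. For bounded copy numbers, any single frame rate is enough.

\section{Examples}\label{sec-examples}

The first two examples are regulatory networks. The third contains binding reactions, and the fourth shows that some restriction on the stoichiometry is needed.

\subsection{Example 1: Gene circuits}

Let $d_i(z)=\gamma_iz_i$. Let $b_i=f_i$ if $L_i=\infty$ and $b_i=(L_i-z_i)f_i$ otherwise, where $f_i$ is a function of the regulators of $i$. For fixed $z_i$, the vector $\kappa_i$ is $f_i$ times a fixed nonzero vector. So separation holds whenever each $f_i$ is injective.

This is the case when each species has at most one regulator and responds to it strictly monotonically. The promoter--mRNA--protein model, with or without feedback on promoter activation, is of this form. So are the toggle switch and the repressilator with Hill functions. They are separated for all parameter values satisfying Assumption \ref{ass-basic}.

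With several regulators, take $f_i=\beta_i+\sum_jc_{ij}H_{ij}(z_j)$ with strictly monotone Hill functions $H_{ij}$. Injectivity fails only on countably many hyperplanes in the $c_{ij}$. Hence for any wiring almost every such network is separated.

\subsection{Example 2: First order networks}

Let $S=\posint^n$, $d_i(z)=\gamma_iz_i$ and $b_i(z)=\beta_i+\sum_{j\ne i}c_{ij}z_j$, with $\beta_i,\gamma_i>0$ and $c_{ij}\ge0$. Distinct close states differ by $\pm e_j$, $\pm2e_j$ or $\pm e_j\pm e_k$. Thus the network is separated exactly when the nonzero entries in each row of $(c_{ij})$ are distinct. One species then determines $n$ and all $n^2+n$ parameters.

This information is lost in the stationary linear noise approximation. There the law of $Y$ is given by its mean and a rational spectral density with $2n$ coefficients, and $2n+1<n^2+n$ for $n\ge2$.

Separation cannot be dropped. Let $X_1$ and $X_2$ start at zero, be produced at constant rates $\beta_1$ and $\beta_2$, have a common removal rate constant, and act on $Y$ with a common coefficient. Then $Y$ has the same law as when the two are replaced by one species produced at rate $\beta_1+\beta_2$.

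\subsection{Example 3: Autoregulation with dimerization}

A standard test case for inference \cite{GW} is the mass action network
\begin{gather*}
G+D\underset{c_2}{\overset{c_1}{\rightleftharpoons}}G^*,\qquad
G\overset{c_3}{\longrightarrow}G+R,\qquad
R\overset{c_4}{\longrightarrow}R+P,\\
2P\underset{c_6}{\overset{c_5}{\rightleftharpoons}}D,\qquad
R\overset{c_7}{\longrightarrow}\varnothing,\qquad
P\overset{c_8}{\longrightarrow}\varnothing.
\end{gather*}
Write $u,r,p,d$ for the counts of $G,R,P,D$, and let $L\ge1$ be the conserved number of gene copies. We observe $h=p$. Assumption \ref{ass-basic} holds if $\mu$ has an exponential moment.

The adjacent states with a different value of $p$ change it by the distinct amounts $\pm1,\pm2$, so $g_0$ is unambiguous. The return rates through $p+1$ and $p+2$ are
\[
c_4c_8(p+1)\,r\qquad\text{and}\qquad c_5c_6\binom{p+2}{2}\,d.
\]
The other two are also affine in $(r,d)$ for fixed $p$. Hence $g_1$ is an injective function of $(p,r,d)$, and has finite level sets. The eight stoichiometric vectors form four opposite pairs and have distinct nonzero effects on $(p,r,d)$. So $g_1$ and all its refinements are unambiguous. Finally $g_2$ contains the return rate $c_3c_7(r+1)u$ and is injective. The network is transparent.

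Let $\phi$ be the bijection of Theorem \ref{thm-general} between two such networks. It preserves $p$, and therefore the rates $c_4r$ and $c_6d$ of the jumps to $p+1$ and $p+2$. Comparing their least positive values shows that $c_4,c_6,r,d$ are preserved. The rate $c_3u$ of the jump to $r+1$ then shows that $c_3,u,L$ are preserved. So $\phi$ is the identity. For all positive rate constants, snapshots of the free protein determine $c_1,\dots,c_8$, $L$ and $\mu$.

\subsection{Example 4: A conversion reaction}

Consider the mass action network
\[
\varnothing\overset{\beta}{\longrightarrow}X,\qquad X\overset{\gamma}{\longrightarrow}\varnothing,\qquad X\overset{c}{\longrightarrow}Y,\qquad Y\longrightarrow\varnothing,
\]
started at zero. Molecules of $Y$ arrive as a Poisson process with intensity $\beta c\,(1-e^{-(c+\gamma)t})/(c+\gamma)$. The law of $Y$ therefore depends on $\beta,\gamma,c$ only through $\beta c$ and $c+\gamma$. Here the observation is ambiguous: a rise and fall of $Y$ consumes a molecule of $X$.

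\section{Conclusion}\label{sec-conclusion}

We have shown that, among separated regulatory networks, the snapshots of one species determine the entire upstream network and hence the filter. The size, the wiring and the form of the propensities need not be known.

The result concerns exact laws and gives no bound on the amount of data required. The rare events in the proof are a device for establishing uniqueness, and in practice one would use likelihood based methods such as that of \cite{RY}. Three questions remain open here. The first is how the required sample size grows with depth and with copy numbers. The second is what happens when a regulator is completely masked in some states, as in an AND gate with no leakage, where separation fails. The third is whether Theorem \ref{thm-main} holds for direct snapshots at one fixed spacing.

\section*{Appendix A: Moment bounds and widely spaced snapshots}

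Irreducibility is not used in this appendix. Let $N(t)$ be the number of reactions in $(0,t]$, and let $H(t)=\int_0^tq(Z(s))\,ds$.

\begin{lemma}\label{lem-moments}
The chain does not explode. For all $T>0$ and $p\ge1$,
\[
\sup_{t\le T}\E_z(1+|Z(t)|)^p\le C_{p,T}(1+|z|)^p.
\]
For every $T$ there is $\epsilon>0$ such that
\[
\E\exp\Big(\epsilon\big(\sup_{t\le T}|Z(t)|+N(T)+H(T)\big)\Big)<\infty.
\]
\end{lemma}

\begin{proof}
Let $N_1$ count the reactions that do not decrease $|Z|$, and let $\bar\nu=\max_j|\nu_j|$. Each other reaction lowers $|Z|$ by at least one. Before any explosion we therefore have
\begin{equation}\label{eq-count}
|Z(t)|+N(t)\le|Z_0|+(\bar\nu+1)N_1(t).
\end{equation}
The intensity of $N_1$ is at most $C'(1+|Z_0|+N_1)$. Given $Z_0=z$, the process $1+|z|+N_1$ is thus stochastically dominated by a Yule process started from $1+|z|$ individuals. At time $T$ the latter is a sum of $1+|z|$ independent copies of a geometric variable $\xi$. With \eqref{eq-count}, this gives nonexplosion, and Minkowski's inequality gives the first bound.

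Since $\E e^{\epsilon\xi}\to1$ as $\epsilon\to0$, the expectation of $(\E e^{\epsilon\xi})^{1+|Z_0|}$ is finite for small $\epsilon$. So $\sup_{t\le T}|Z(t)|$ and $N(T)$ have exponential moments. The process $\exp(-\epsilon N+(1-e^{-\epsilon})H)$ is a nonnegative local martingale starting at one. By the Cauchy--Schwarz inequality,
\[
\E\exp\big(\tfrac12(1-e^{-\epsilon})H(T)\big)\le\big(\E e^{\epsilon N(T)}\big)^{1/2}.
\]
H\"older's inequality combines the three exponential moments.
\end{proof}

\begin{lemma}\label{lem-analytic}
Replace $a_j$ by $c_ja_j$ and put $t_l=s_1+\dots+s_l$. Then
\[
F(c,s)=P\{Y(t_l)=y_l,\ l=1,\dots,k\}
\]
is real analytic in $(c,s)\in(0,\infty)^{m+k}$. Consequently two networks are snapshot equivalent if and only if $h$ and $\hat h$ are matched.
\end{lemma}

\begin{proof}
Fix a base point $(c^0,s^0)$ with snapshot times $t_l^0$. By absorbing $c^0$ into the propensities we may take $c_j^0=1$. The snapshots at $(c,s)$ have the same law as snapshots at the times $t^0_l$ of a process whose $j$th propensity on $(t^0_{l-1},t^0_l]$ is $u_{jl}a_j$, where $u_{jl}=c_js_l/s_l^0$.

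Let $R_{jl}$ be the number of firings of channel $j$ in this interval, and let $H_{jl}$ be the integral of $a_j(Z)$ over it. Both processes are nonexplosive. Taking the ratio of their path densities, which is the Girsanov formula \cite{Bremaud}, gives
\[
F(c,s)=\E\Big[1_{\{Y(t^0_l)=y_l,\ l\le k\}}\prod_{j,l}u_{jl}^{R_{jl}}\,e^{-(u_{jl}-1)H_{jl}}\Big],
\]
with the expectation taken at the base point. For complex $u_{jl}$ with $|u_{jl}-1|<\epsilon$, the integrand is holomorphic and bounded in modulus by $\exp(\epsilon N(t^0_k)+\epsilon H(t^0_k))$. By Lemma \ref{lem-moments}, the expectation is holomorphic for small $\epsilon$.

Real analytic functions that agree on $J^k$ agree on $(0,\infty)^k$. Right continuity of the paths extends the equality to $t_1=0$. So snapshot equivalence implies that $h$ and $\hat h$ are matched. The converse is immediate.
\end{proof}

\section*{Appendix B: Rigorous Treatment of the Reconstruction}

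\subsection*{B.1: Refinement of matched labels}

\begin{lemma}\label{lem-insert}
Let $g$ and $\hat g$ be matched. Let $(W_\alpha)$ be a countable family of formal expressions, each a real constant times a finite product of the symbols $Q$ and $\Pi_\sigma$. Suppose that $W_\alpha$ acts as multiplication by a function $\ell_\alpha$ in the first network, and by a function $\hat\ell_\alpha$ in the second. Suppose these functions are nonnegative and at most $C_\alpha(1+|z|)^2$. Then $(g,(\ell_\alpha)_\alpha)$ and $(\hat g,(\hat\ell_\alpha)_\alpha)$ are matched.
\end{lemma}

\begin{proof}
Say that $f_\delta\to f$ \emph{boundedly} if the convergence is pointwise and the $|f_\delta|$ have a common polynomial bound. Each of $P_t$, $Q$ and $\Pi_\sigma$ preserves polynomially bounded functions and bounded convergence. For $P_t$ this follows from Lemma \ref{lem-moments} and dominated convergence. For $Q$ it holds because there are finitely many channels with polynomially bounded propensities. Integration against $\mu$ also respects bounded convergence. For polynomially bounded $f$, the backward equation and Lemma \ref{lem-moments} give
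\begin{equation}\label{eq-backward}
\frac{P_\delta f-f}{\delta}=\frac1\delta\int_0^\delta QP_sf\,ds\longrightarrow Qf\quad\text{boundedly as }\delta\downarrow0.
\end{equation}

We claim that $\mu W\one$ has the same value in both networks for every finite product $W$ of symbols $P_t$, $\Pi_\sigma$ and $Q$. If $Q$ does not occur, this value is a finite dimensional probability of $g(Z)$, and the claim is the hypothesis. If $W=W_1QW_2$, then \eqref{eq-backward} gives
\[
\mu W\one=\lim_{\delta\downarrow0}\delta^{-1}\big(\mu W_1P_\delta W_2\one-\mu W_1W_2\one\big).
\]
The claim follows by induction on the number of occurrences of $Q$.

Fix times $0\le t_1<\dots<t_k$, values $\sigma_1,\dots,\sigma_k$ and finitely many indices $\alpha$. Let $O$ be the event that $g(Z(t_l))=\sigma_l$ for all $l$. For nonnegative integers $p_{l\alpha}$, apply the claim to the ordered product
\[
W=\prod_{l=1}^k\Big(P_{t_l-t_{l-1}}\Pi_{\sigma_l}\prod_\alpha W_\alpha^{p_{l\alpha}}\Big),\qquad t_0=0.
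\]
By the Markov property, the numbers
\begin{equation}\label{eq-mixed}
\E\Big[1_O\prod_{l,\alpha}\ell_\alpha(Z(t_l))^{p_{l\alpha}}\Big]
\end{equation}
are the same in both networks.

We conclude by the square root argument behind Hardy's criterion for the moment problem. Give each of the variables $\ell_\alpha(Z(t_l))^{1/2}$ an independent fair sign, and consider the law of the resulting vector restricted to $O$. The moments of this finite measure are zero or of the form \eqref{eq-mixed}. Its moment generating function is finite near the origin, by Lemma \ref{lem-moments} and the quadratic bound. It is therefore determined by its moments, and is the same in both networks. Square the coordinates. Since the times, the values and the finite set of indices were arbitrary, the refined labels are matched.
\end{proof}

\subsection*{B.2: Proof of Theorem \ref{thm-general}}

By Lemma \ref{lem-analytic}, $g_0$ and $\hat g_0$ are matched. Suppose $g_k$ and $\hat g_k$ are matched. By (T1) and \eqref{eq-return}, Lemma \ref{lem-insert} applies to the expressions $\Pi_\sigma Q\Pi_\tau Q\Pi_\sigma$, where $\sigma\ne\tau$ range over the countably many values of the two labels. The rule \eqref{eq-refine} is the same in both networks, so $g_{k+1}$ and $\hat g_{k+1}$ are matched.

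Since $g_{K+1}$ determines $g_K$, condition (T2) remains true when $K$ is increased. Choose one $K$ for both networks. Every transition changes $g_K$, so $-\Pi_\sigma Q\Pi_\sigma$ is multiplication by $1_{\{g_K(z)=\sigma\}}q(z)$. By Lemma \ref{lem-insert}, $g_*$ and $\hat g_*$ are matched. From now on $\Pi_\sigma$ refers to these labels. Because $g_K$ is unambiguous and is changed by every transition,
\begin{equation}\label{eq-local}
\text{$g_*$ is injective on the set consisting of any state and its adjacent states.}
\end{equation}

A \emph{closed word} is a sequence $w=(\sigma_0,\dots,\sigma_r)$ of values of the two labels with $r\ge1$, $\sigma_r=\sigma_0$ and consecutive entries distinct. Put
\[
Q_w=\Pi_{\sigma_0}Q\,\Pi_{\sigma_1}Q\cdots Q\,\Pi_{\sigma_r}.
\]
The entry $Q_w(z,z')$ is the sum, over paths from $z$ to $z'$ labeled $w$, of the product of the rates along the path. By \eqref{eq-local}, at most one path labeled $w$ starts at a given state and at most one ends at a given state. The positive entries of $Q_w$ therefore define a partial injection of the finite set $\{g_*=\sigma_0\}$.

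Let $s$ be the larger of the sizes of $\{g_*=\sigma_0\}$ and $\{\hat g_*=\sigma_0\}$, and put $p_w=s!$. A partial injection of a set of size at most $s$ splits into cycles and terminating chains, each with at most $s$ points. Its $p_w$th power is the identity on the cycles and is undefined elsewhere. Hence in both networks $Q_w^{p_w}$ is multiplication by a nonnegative function of finite support. Call these functions $\ell_w$ and $\hat\ell_w$. By Lemma \ref{lem-insert}, the labels $(\ell_w)_w$ and $(\hat\ell_w)_w$ are matched.

Let $V(z)$ be the view from $z$ under $g_*$. We claim that $V(z)$ consists exactly of the nonempty initial segments of the words obtained by traversing $w$ a total of $p_w$ times, where $w$ ranges over the closed words with $\ell_w(z)>0$. If $\ell_w(z)>0$, a path from $z$ realizes the repeated word, so its initial segments lie in $V(z)$. Conversely, by irreducibility any path from $z$ extends to a nontrivial path that returns to $z$. Its label sequence is a closed word $w$, and $\ell_w(z)\ge Q_w(z,z)^{p_w}>0$. This proves the claim.

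Thus $V$ and $\hat V$ are obtained from matched labels by the same rule, and are matched. By (T2) both are injective. By irreducibility every state has positive probability at time $1$, so $V(S)=\hat V(\hat S)$. Set $\phi=\hat V^{-1}\circ V$. Then $\phi(Z)$ and $\hat Z$ have the same finite dimensional distributions, which gives the first two identities in \eqref{eq-iso}. The third holds because the view determines $g_*$, and hence $h$, by the same rule in both networks. \qed

\subsection*{B.3: Proof of Theorem \ref{thm-main}}

In a regulatory network $d_i(z)>0$ whenever $z_i>0$. Hence two states are adjacent exactly when $|z-z'|=1$, and the graph distance between any two states is $|z-z'|$. Every state has at least $n$ adjacent states, with equality exactly at the corners.

\begin{proposition}\label{prop-transparent}
A separated regulatory network is transparent.
\end{proposition}

\begin{proof}
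We prove the following by induction on $k$.
\begin{enumerate}
\item[(a)] $g_k(z)$ depends only on the coordinates in $A_k$.
\item[(b)] Close states with the same value of $g_k$ agree on $A_k$.
\end{enumerate}
Both hold for $k=0$. Assume them for $k$. Then adjacent states have different values of $g_k$ exactly when they differ in a coordinate in $A_k$. Suppose $u,v$ are adjacent to $z$ and $g_k(u)=g_k(v)\ne g_k(z)$. Both agree with $z$ outside $A_k$. Since $|u-v|\le2$, they agree with each other on $A_k$ by (b). So $u=v$, and $g_k$ is unambiguous. It follows that
\[
g_{k+1}(z)=\Big(g_k(z),\ \big\{(g_k(z\pm e_i),\kappa_i^\pm(z)) : i\in A_k,\ \kappa_i^\pm(z)>0\big\}\Big).
\]
The function $\kappa_i$ depends only on $z_i$ and the regulators of $i$. This gives (a) for $k+1$.

Now let $z,z'$ be close with $g_{k+1}(z)=g_{k+1}(z')$. They agree on $A_k$ by (b). For $i\in A_k$, the points $z\pm e_i$ and $z'\pm e_i$ therefore either both lie outside $S$, or both lie in $S$ and have the same value of $g_k$. These values are distinct for distinct pairs $(i,\pm)$, since $g_k$ is unambiguous. Hence $\kappa_i(z)=\kappa_i(z')$ for all $i\in A_k$. By separation, $z$ and $z'$ agree on $A_{k+1}$. This completes the induction. The return rates are at most quadratic by \eqref{eq-growth}, so (T1) holds.

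Choose $K$ such that $A_K$ contains all species. Every transition changes $g_K$ by (b). The level sets of $g_*$ are finite because $q(z)\ge\gamma|z|$. Property \eqref{eq-local} holds as before. It remains to show that views distinguish states.

Let $[z]$ be the set of states with the same view as $z$. It lies in a level set of $g_*$, so it is finite. Fix a transition $z\to u$. Each $z'\in[z]$ has a transition $z'\to u'$ with $g_*(u')=g_*(u)$, and $u'$ is unique by \eqref{eq-local}. By this uniqueness, $V(u)$ and $V(u')$ both consist of the sequences $v$ that begin with $g_*(u)$ and satisfy $(g_*(z),v)\in V(z)$. Thus $z'\mapsto u'$ maps $[z]$ into $[u]$. It is injective, again by \eqref{eq-local}.

The size of the class therefore cannot decrease along a transition. By irreducibility all classes have the same size, and all these maps are bijections. Consequently, if $z$ and $u$ are adjacent, then each member of $[z]$ is adjacent to a member of $[u]$, whichever way the transition goes.

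Take $z\in[0]$. For every $u$ adjacent to $z$, there is a state adjacent to $0$ with label $g_*(u)$. These labels are distinct by \eqref{eq-local}, so $z$ has at most $n$ adjacent states. Thus $z$ is a corner. The origin is also a corner and $g_K(z)=g_K(0)$, so $z=0$ by (b). Hence $[0]$ is a singleton, and so is every class. This proves (T2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Clearly \eqref{eq-iso} implies snapshot equivalence. Conversely, Proposition \ref{prop-transparent} and Theorem \ref{thm-general} give a bijection $\phi$ satisfying \eqref{eq-iso}. It preserves adjacency, and hence the distance $|z-z'|$. Comparing minimum degrees shows that $n=\hat n$ and that $\phi(0)$ is a corner. After composing with reflections and a permutation, we may assume $\phi(0)=0$ and $\phi(e_i)=e_i$ for all $i$.

We have $z_i>0$ exactly when $|z-e_i|<|z|$. So $\phi$ and $\phi^{-1}$ preserve supports and norms, and fix all points $ke_i$. In particular $L_i=\hat L_i$. Finally,
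\[
z_i=\max\{k\le L_i : |z-ke_i|=|z|-k\},
\]
so $\phi$ is the identity. The original bijection was therefore a relabeling.
\end{proof}

\subsection*{B.4: Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor-rates}]
Let $\mathcal N$ be the exceptional null set in the hypothesis. Let $\rho$ be the largest dimension, over $c$, of the span of the gradients in $c$ of all snapshot probabilities. Near a point where it is attained, choose $\rho$ probabilities with independent gradients and complete them to coordinates ranging over a cube. Every snapshot probability is constant on the slices where the first $\rho$ coordinates are fixed. If $\rho<m$, then by Fubini's theorem some slice contains infinitely many points outside $\mathcal N$. These are all snapshot equivalent, while Theorem \ref{thm-main} allows at most $2^nn!$ such points. So $\rho=m$.

We obtain a vector $F(c)$ of $m$ snapshot probabilities whose Jacobian determinant is not identically zero. By Lemma \ref{lem-analytic}, it is nonzero almost everywhere. The set $F(\mathcal N)$ is null because $F$ is smooth. The set $F^{-1}(F(\mathcal N))$ is null because $F$ is a local diffeomorphism off a null set. If $c$ lies outside this set and $c'$ is snapshot equivalent to $c$, then $F(c')=F(c)$, so neither lies in $\mathcal N$. Theorem \ref{thm-main} gives (i).

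For (ii), fix $c$ at which the determinant is nonzero. By continuity we may perturb the gaps used in $F$ to rational numbers, which are then multiples of some $\Delta_0$. Multiply all gaps by $\Delta/\Delta_0$. The determinant is analytic in $\Delta$ and nonzero at $\Delta_0$, so its zeros are discrete. For every other $\Delta$, it is an analytic function of the rate constants that is not identically zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-bayes}]
We use Doob's theorem in the following form \cite{Miller}. Suppose the data are i.i.d., the sample and parameter spaces are standard Borel, and $\theta\mapsto P_\theta$ is measurable and injective. Then the posterior mean of a bounded measurable $G$ converges to $G(\theta)$, $P_\theta$ almost surely, for prior almost every $\theta$.

The snapshot probabilities are measurable in $\theta$ and continuous in the gaps, so the law of one cell's record is measurable in $\theta$. If two values of $\theta$ give the same law, their snapshot probabilities agree almost everywhere on each $J^k$, and hence everywhere on it. By Theorem \ref{thm-main} the two values coincide.
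\end{proof}

\subsection*{B.5: Proof of Proposition \ref{prop-photon}}

Given $Z$, the photons form a Poisson process. Hence for $0=t_0<\dots<t_k$ and $\theta_l\in(-1,0]$,
\begin{equation}\label{eq-cox}
\E\prod_l(1+\theta_l)^{M(t_l)-M(t_{l-1})}=\E\exp\Big(\sum_l\theta_l\int_{t_{l-1}}^{t_l}h(Z(s))\,ds\Big).
\end{equation}

(i) Appendix A applies to the network with the photon counter added as a species. So $M$ and $\hat M$ have the same finite dimensional distributions. By \eqref{eq-cox} and uniqueness of Laplace transforms, so do the time integrals of $h(Z)$ and $\hat h(\hat Z)$. Taking right derivatives shows that $h$ and $\hat h$ are matched.

(ii) Work on the disjoint union of $S$ and $\hat S$. Let $A=Q\oplus\hat Q$, let $B$ be the diagonal matrix of the values of $h$ and $\hat h$, and let $\Pi_\sigma$ project onto the states where this value is $\sigma$. Put
\[
U(\theta)=e^{\Delta(A+\theta B)},\qquad \psi(W)=(\mu,-\hat\mu)\,W\one.
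\]
Let $\mathcal A$ be the complex algebra generated by the identity and all $U(\theta)$, $\theta\in\mathbb C$. It is finite dimensional, hence closed. By \eqref{eq-cox} and the Feynman--Kac formula, $\psi(U(\theta_1)\cdots U(\theta_k))=0$ for $\theta_l\in(-1,0]$. This expression is entire, so $\psi$ vanishes on $\mathcal A$.

Average $e^{-i\theta\Delta\sigma}U(i\theta)$ over $\theta\in[-T,T]$ and let $T\to\infty$. By the Feynman--Kac formula and dominated convergence, the limit $E_\sigma\in\mathcal A$ has, in each of the two blocks, the entries
\[
P_z\Big\{\int_0^\Delta h(Z(s))\,ds=\Delta\sigma,\ Z(\Delta)=z'\Big\}.
\]
Given the sequence of states visited, the jump times have a density. Unless $h$ is constant along this sequence, the integral is a nonconstant affine function of the jump times and has no atoms. Therefore
\[
E_\sigma=\Pi_\sigma\exp(\Delta\,\Pi_\sigma A\Pi_\sigma)\,\Pi_\sigma.
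\]
This matrix is invertible on the range of $\Pi_\sigma$. By the Cayley--Hamilton theorem, $\Pi_\sigma$ is a polynomial in $E_\sigma$ without constant term. So every $\Pi_\sigma$ lies in $\mathcal A$, and so does $B$.

Since $A+\theta B$ commutes with $U(\theta)$,
\[
[A,U(\theta)]=-\theta\,[B,U(\theta)]\in\mathcal A.
\]
By the Leibniz rule, the map $W\mapsto[A,W]$ preserves $\mathcal A$. Exponentiating it gives $e^{tA}\Pi_\sigma e^{-tA}\in\mathcal A$ for all real $t$. Take the ordered product of these matrices over $(t_1,\sigma_1),\dots,(t_k,\sigma_k)$, with $0\le t_1<\dots<t_k$, and apply $\psi$. Since $e^{-tA}\one=\one$, we obtain
\[
P\{h(Z(t_l))=\sigma_l,\ l\le k\}-P\{\hat h(\hat Z(t_l))=\sigma_l,\ l\le k\}=0.
\]
Thus $h$ and $\hat h$ are matched. \qed

\end{document}
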